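\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}(m)}
\newcommand{\wA}{\widehat{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\KL}[2]{{\rm KL}\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\tr}{tr}
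\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global solution of the optimal approximation error problem\\ in Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation error model corrects an inexpensive forward operator by modifying the mean and covariance of the Gaussian noise. In the \emph{optimal approximation error} (OAE) approach of Schneider and Helin, these parameters minimise the expected Kullback--Leibler divergence between the true and the approximate posterior. For Lipschitz operators, sub-Gaussian priors and non-degenerate surrogates, they proved that proximal alternating minimisation converges to a local minimum of the regularised, bi-convex objective. We prove that the same algorithm converges from every initial point to a \emph{global} minimum, at a \emph{linear rate}, and that the limiting posterior is unique. Our only assumption is that the model error is square integrable. After adding a small multiple of the likelihood divergence to the objective, we obtain an explicit iteration bound that is polynomial in the number of observations and independent of the prior, the two operators and the noise level. We also solve the Gaussian linear case in closed form and remove the compactness hypothesis from the consistency theorem for the double-loop estimator.
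\end{abstract}

\section{Introduction}

Suppose that an unknown $x$, with prior distribution $\mu_0$ on a measurable space $X$, is observed through
\begin{equation}\label{eq:ip}
y=A(x)+\delta\epsilon,\qquad \epsilon\sim\N(0,I_m).
\end{equation}
Here $A:X\to\R^m$ is measurable, $\delta>0$, and $\epsilon$ is independent of $x$. We write $\lambda$ for the joint law of $(x,y)$, $p(y|x)$ for the likelihood, $p$ for the marginal density of $y$ and $\mu^y$ for the posterior.

When $A$ is expensive, it is replaced by a measurable surrogate $\wA:X\to\R^m$. The approximation error model (AEM) \cite{Arridge,KS} accounts for this replacement by using the likelihood
\[
\hat p_\theta(\cdot|x)=\N(\wA(x)+\xi,G^{-1}),\qquad \theta=(\xi,G)\in\Theta:=\R^m\times\Sm,
\]
where $\Sm$ is the cone of symmetric positive definite matrices. Let $\hat p_\theta$ and $\hat\mu^y_\theta$ be the resulting marginal density and posterior. The usual choice of $\theta$ is that of the \emph{enhanced error approach} (EEA),
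\begin{equation}\label{eq:EEA}
\xi_*=\E^\lambda\big(y-\wA(x)\big),\qquad \Gamma_*=\Cov^\lambda\big(y-\wA(x)\big)\succeq\delta^2I,\qquad \theta_*=(\xi_*,G_*):=(\xi_*,\Gamma_*^{-1}).
\end{equation}

Schneider and Helin \cite{SH} compare two Kullback--Leibler (KL) criteria,
\[
\K(\theta)=\E^{\mu_0}\KL{p(\cdot|x)}{\hat p_\theta(\cdot|x)},\qquad \D(\theta)=\E^p\,\KL{\mu^y}{\hat\mu^y_\theta}.
\]
They show that the EEA minimises $\K$, and their \emph{optimal approximation error} (OAE) approach minimises $\D$ instead. As the infimum of $\D$ need not be attained, they pass to
\begin{equation}\label{eq:Dalpha}
\D_\alpha(\xi,G)=\D(\xi,G)+\alpha\Reg(G),\qquad \Reg(G)=\delta^2\tr G-\log\det G,
\end{equation}
which differs from their functional $\mathcal J_\alpha$ by a constant.

Their analysis takes place on a Banach space. It assumes that $A$ and $\wA$ are Lipschitz, that $\mu_0$ is sub-Gaussian and, for the convergence theory, that the subspace
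\begin{equation}\label{eq:N}
N=\{z\in\R^m:\ \langle z,\wA\rangle\text{ is $\mu_0$-a.s.\ constant}\}
\end{equation}
is trivial. They prove that the objective is bi-convex, that for $\alpha>0$ its critical points are local minima, and that proximal alternating minimisation converges to one of them \cite[Theorem~2.7, Lemma~4.13, Proposition~4.16]{SH}. No rate is given, and global optimality is guaranteed only for initial points near a global minimiser. The question addressed here is whether the OAE problem can always be solved globally, and how fast.

\subsection{Our contribution}

We assume only that $A-\wA\in L^2(\mu_0)$, which is exactly the condition under which \eqref{eq:EEA} is defined. The prior may be heavy-tailed and the operators discontinuous. The subspace $N$ is arbitrary, so rank-deficient linear surrogates are covered. Our results are the following.
\begin{itemize}
\item The functional $\D_\alpha$ is jointly convex in the variables $(G\xi,G)$, and all its critical points are global minimisers. For $\alpha>0$ minimisers exist and all give the same posterior (Theorems~\ref{thm:convex} and~\ref{thm:min}).
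\item Our main result, Theorem~\ref{thm:pam}, states that the algorithm of \cite{SH}, without modification, converges linearly to a global minimiser of $\D_\alpha$ from every initial point. This holds although the level sets may be unbounded and the gradient may fail to be locally Lipschitz.
\item The rate of that algorithm necessarily depends on the problem. Theorem~\ref{thm:uniform} gives a variant whose rate does not. For $\alpha\in[0,1]$ and $\beta\in(0,1]$, alternating minimisation of $\D_\alpha+\beta\K$ started from the EEA reaches accuracy $\varepsilon\in(0,1)$ as soon as the number of iterations is at least
\[
84\,\kappa^2\beta^{-3}+42\,\kappa\beta^{-2}\log(1/\varepsilon),\qquad\text{where}\quad \kappa\le 2m\big(8+\log(1/\beta)\big).
\]
The bound is uniform over $X$, $\mu_0$, $A$, $\wA$ and $\delta$.
\item For a Gaussian prior and a linear surrogate, \cite[Theorem~3.1]{SH} identifies the optimal $\xi$. Theorem~\ref{thm:gauss} gives the optimal $G$ in closed form and decides exactly when it exists. For surjective surrogates it also shows that OAE lowers $\D$ by less than $m/2$ relative to the EEA, and that this constant is sharp.
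\item Theorem~\ref{thm:emp} proves consistency of the double-loop estimator on all of $\Theta$, for square integrable $A$ and $\wA$. This removes the compact parameter set, the finite dimension and the differentiability required in \cite[Theorem~5.9]{SH}.
\end{itemize}

\subsection{Literature overview}

Besides \cite{SH}, the closest work is that of Schneider, Helin and Taghizadeh \cite{SHT}. They prove that the expected posterior divergence is convex in the un-normalised potential, for sub-Gaussian priors and potentials of quadratic growth. Under their hypotheses, convexity in $(G\xi,G)$ follows from their theorem once one observes that AEM potentials are affine in these variables modulo functions of $y$. The identity behind Theorem~\ref{thm:convex} is a conditional form of the classical relation between Bregman and KL divergences in exponential families. Proposition~\ref{prop:limit} follows the idea of generalised reverse information projections of Csisz\'ar and Mat\'u\v{s} \cite{CM}. Bounds on the KL error of the EEA posterior appear in \cite{CLBV}.

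The convergence proof in \cite{SH} rests on the Kurdyka--\L{}ojasiewicz theory of \cite{ABRS}, which uses bounded iterates and a locally Lipschitz gradient. We borrow the telescoping argument of that theory and use it to prove boundedness. For convex problems, it is known that smoothness in one block suffices for alternating minimisation \cite{Beck} and that quadratic growth gives linear rates \cite{Both}. These results do not apply directly, because the algorithm alternates in $(\xi,G)$, whereas convexity holds in $(G\xi,G)$. Our prior-independent estimates use a covering argument familiar from distribution-free kernel regression \cite{DK}. Interpolating between a conditional and a joint likelihood criterion, as $\D+\beta\K$ does, was proposed for classification in \cite{BT}.

In the Gaussian case, convexification by natural parameters and a quadratic matrix equation of the same type as ours occur for conditional Gaussian graphical models \cite{CMR}. The OAE objective is also related to the generalised mutual information of mismatched decoding, which is maximised over a different class of quadratic metrics in \cite{WZ}.

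\emph{Structure of the paper.} Section~\ref{sec:convex} contains the basic estimates and the convexity theorem. Section~\ref{sec:gauss} treats the Gaussian linear case, Section~\ref{sec:opt} the two algorithms, and Section~\ref{sec:emp} empirical estimators. We conclude in Section~\ref{sec:concl}.

\section{Convexity of the optimal approximation error}\label{sec:convex}

Put $r=\wA(x)-y$ and $\norm{z}_H^2=\langle z,Hz\rangle$ for symmetric $H$. Matrices carry the Frobenius inner product. We have
\[
\frac{d\hat\mu^y_\theta}{d\mu_0}(x)=\frac{\exp(-\frac12\norm{r+\xi}_G^2)}{\hat Z(y;\theta)},\qquad \hat Z(y;\theta)=\E^{\mu_0}\exp\big(-\tfrac12\norm{r+\xi}_G^2\big).
\]
In particular, $\mu_0$, $\mu^y$ and $\hat\mu^y_\theta$ are equivalent measures. A polynomial times a Gaussian is bounded. Hence, for fixed $y$ and any prior, $\hat Z(y;\theta)$ and all moments of $r$ under $\hat\mu^y_\theta$ are smooth in $\theta$ and may be differentiated under the integral. Only the integration over $y$ needs a hypothesis.

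\begin{assumption}\label{ass}
The model error satisfies $\E^{\mu_0}\|A(x)-\wA(x)\|^2<\infty$.
\end{assumption}

\begin{remark}
If $A\in L^2(\mu_0)$, then Assumption~\ref{ass} is necessary for $\D$ to be finite at even one point. Indeed, restricting the integral $\hat Z$ to a set of positive measure on which $\wA$ is bounded gives $-\log\hat Z(y;\theta)\le C(1+\norm{y}^2)$. If $\D(\theta)<\infty$, then each of the three summands in
\[
\tfrac12\norm{r+\xi}_G^2=\log\frac{d\mu^y}{d\hat\mu^y_\theta}+\log\frac{d\mu_0}{d\mu^y}+\log\frac1{\hat Z(y;\theta)}
\]
has a $\lambda$-integrable positive part.
\end{remark}

Under Assumption~\ref{ass}, the formula for the divergence between Gaussians gives $\K=\K_*+\Delta$, where
\begin{equation}\label{eq:K}
\K_*=\tfrac12\log\det(\delta^{-2}\Gamma_*),\qquad
\Delta(\theta)=\tfrac12\Big(\norm{\xi-\xi_*}_G^2+\tr(G\Gamma_*)-\log\det(G\Gamma_*)-m\Big)\ge0 .
\end{equation}
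Applying $\log s\le s/2+\log2-1$ to the eigenvalues of $G\Gamma_*$, we find
\begin{equation}\label{eq:T}
T(\theta):=\E^\lambda\norm{r+\xi}_G^2=\norm{\xi-\xi_*}_G^2+\tr(G\Gamma_*)\le4\Delta(\theta)+2m\log2 .
\end{equation}

\begin{lemma}[$\D$ is finite]\label{lem:chain}
Let Assumption~\ref{ass} hold. Then $\K(\theta)=\D(\theta)+\KL{p}{\hat p_\theta}$ for every $\theta\in\Theta$, and $\log(d\mu^y/d\hat\mu^y_\theta)$ is $\lambda$-integrable.
\end{lemma}

\begin{proof}
By Bayes' formula,
\[
\log\frac{p(y|x)}{\hat p_\theta(y|x)}=\log\frac{d\mu^y}{d\hat\mu^y_\theta}(x)+\log\frac{p(y)}{\hat p_\theta(y)} .
\]
The left-hand side is $\lambda$-integrable. Each term $f$ on the right satisfies $\E^\lambda e^{-f}=1$ and so has an integrable negative part. Thus both terms are integrable, and we may take expectations.
\end{proof}

The next lemma, a version of the covering lemma of \cite{DK}, takes the place of all assumptions on the prior.

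\begin{lemma}\label{lem:cover}
Let $\nu$ be a probability measure on $\R^m$. Partition $\R^m$ by a grid of half-open boxes with side lengths $a_1,\dots,a_m$, and let $\Q(u)$ be the box containing $u$. For $s>0$ put
\[
\Psi_s(u)=\log\left(\frac1{\nu(\Q(u))}\int e^{-\norm{u-u'}^2/s}\,\nu(du')\right).
\]
Then $\Psi_s\in L^1(\nu)$ and $\E^\nu\Psi_s\le\sum_{i=1}^m\log(3+\sqrt{\pi s}/a_i)$.
\end{lemma}

\begin{proof}
Restricting the integral to $\Q(u)$ shows that $\Psi_s$ is bounded below. By Fubini's theorem,
\[
\E^\nu e^{\Psi_s}\le\sup_{u'}\sum_{\Q}\sup_{u\in\Q}e^{-\norm{u-u'}^2/s}
\le\prod_{i=1}^m\Big(1+2\sum_{j\ge0}e^{-j^2a_i^2/s}\Big)\le\prod_{i=1}^m\Big(3+\frac{\sqrt{\pi s}}{a_i}\Big).
\]
Jensen's inequality gives the claim.
\end{proof}

Let $\hat\lambda_\theta(dx,dy)=\hat\mu^y_\theta(dx)\,p(y)\,dy$. This is the joint law of the true data and a draw from the approximate posterior. Set
\[
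\Lambda(\theta)=\min\big\{2+4\K(\theta),\ 20\,(m+\Delta(\theta))\big\}.
\]

\begin{proposition}[Prior-independent estimates]\label{prop:est}
Let Assumption~\ref{ass} hold. For every $\theta=(\xi,G)\in\Theta$,
\begin{align}
\E^{\hat\lambda_\theta}\big[(r+\xi)\otimes(r+\xi)\big]&\preceq\Lambda(\theta)\,G^{-1},\label{eq:moment}\\
\D(\theta_*)-\D(\theta)&\le m\big(6+\log(1+\Delta(\theta)/m)\big).\label{eq:gain}
\end{align}
\end{proposition}

\begin{proof}
Write $\rho=r+\xi$. For a unit vector $w$, the variable $\langle w,G^{1/2}\rho\rangle$ is standard normal under $\mu_0(dx)\hat p_\theta(y|x)dy$. The divergence of $\hat\lambda_\theta$ from this law is $\KL{p}{\hat p_\theta}\le\K(\theta)$. The entropy inequality $\E^{\nu_1}f\le\KL{\nu_1}{\nu_2}+\log\E^{\nu_2}e^f$ therefore gives
\[
\tfrac14\,\E^{\hat\lambda_\theta}\langle w,G^{1/2}\rho\rangle^2\le\K(\theta)+\log\sqrt2 .
\]
This proves \eqref{eq:moment} with the constant $2+4\K(\theta)$.

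For the remaining bounds let $(x,y)\sim\lambda$, put $u=\wA(x)$, and let $\nu$ be the law of $u$. Then
\begin{equation}\label{eq:Z}
\hat Z(y;\theta)=\int\exp\big(-\tfrac12\norm{\rho+u'-u}_G^2\big)\,\nu(du').
\end{equation}
We may apply an invertible linear map to $u$, $y$ and $\xi$ and transform $G$ and $\Gamma_*$ accordingly. This leaves $\hat Z$, $\D$, $T$ and $\Delta$ unchanged. We shall use the inequalities
\[
\tfrac12\norm{u'-u}^2-\norm{\rho}^2\le\norm{\rho+u'-u}^2\le2\norm{\rho}^2+2\norm{u'-u}^2 .
\]

\textbf{Second moments.} Choose coordinates in which $G=I$, and take all $a_i=1$. By \eqref{eq:Z},
\[
\hat Z(y;\xi,I)\ge\nu(\Q(u))\,e^{-\norm{\rho}^2-m},\qquad
\hat Z(y;\xi,I/2)\le e^{\norm{\rho}^2/4}\int e^{-\norm{u'-u}^2/8}\,\nu(du').
\]
Jensen's inequality under $\hat\mu^y_\theta$, followed by Lemma~\ref{lem:cover}, yields
\[
\tfrac14\,\E^{\hat\lambda_\theta}\norm{\rho}^2\le\E^p\log\frac{\hat Z(y;\xi,I/2)}{\hat Z(y;\xi,I)}\le\tfrac54T+m+m\log\big(3+\sqrt{8\pi}\big).
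\]
By \eqref{eq:T}, $\E^{\hat\lambda_\theta}\norm{\rho}^2\le5T+13m\le20(m+\Delta)$. This completes the proof of \eqref{eq:moment}.

\textbf{Comparison with the EEA.} Choose coordinates in which $\Gamma_*=I$ and $G={\rm diag}(g_1,\dots,g_m)$. Put $t_i=g_i\E^\lambda\rho_i^2$, so that $\sum_it_i=T$, and take $a_i=1/(1+t_i)$. By \eqref{eq:Z}, applied to $\theta$ and to $\theta_*$,
\begin{align*}
\log\frac{d\hat\mu^y_\theta}{d\mu_0}(x)&\le-\log\nu(\Q(u))+\sum_ig_i\big(a_i|\rho_i|+\tfrac12a_i^2\big),\\
-\log\frac{d\hat\mu^y_{\theta_*}}{d\mu_0}(x)&\le\norm{r+\xi_*}^2+\log\int e^{-\norm{u'-u}^2/4}\,\nu(du').
\end{align*}
Since $\E^\lambda\rho_i^2\ge1$, both $g_i$ and $g_i\E^\lambda|\rho_i|$ are at most $t_i$. Each term of the sum thus has expectation at most $3/2$. Moreover, $\E^\lambda\norm{r+\xi_*}^2=m$. Add the two inequalities and integrate. Lemma~\ref{lem:cover}, concavity of the logarithm and \eqref{eq:T} give
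\[
\D(\theta_*)-\D(\theta)\le\tfrac52m+\sum_i\log(7+4t_i)\le\tfrac52m+m\log\big(16(1+\Delta/m)\big),
\]
which implies \eqref{eq:gain}.
\end{proof}

We call $\omega=(b,G)$, with $b=G\xi$, the \emph{natural parameters}. The map $\theta\mapsto\omega$ is a diffeomorphism of $\Theta$, and we index posteriors by either variable. The density of $\hat\mu^y_\omega$ is proportional to $\exp(-\langle b,r\rangle-\frac12\norm{r}_G^2)$. For a direction $h=(z,H)$ put $S_h=\langle z,r\rangle+\frac12\norm{r}_H^2$. For fixed $y$ and $\omega$, the function
\begin{equation}\label{eq:local}
\KL{\hat\mu^y_\omega}{\hat\mu^y_{\omega+h}}=\E^{\hat\mu^y_\omega}S_h+\log\E^{\hat\mu^y_\omega}e^{-S_h}
=\tfrac12\Var^{\hat\mu^y_\omega}(S_h)+O(\norm{h}^3)
\end{equation}
is smooth and convex in $h$, and the expansion holds as $h\to0$. By \eqref{eq:moment}, the following moment differences are finite:
\[
v(\theta)=\big(\E^\lambda-\E^{\hat\lambda_\theta}\big)r,\qquad
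W(\theta)=\tfrac12\big(\E^\lambda-\E^{\hat\lambda_\theta}\big)\big[(r+\xi)\otimes(r+\xi)\big].
\]
Finally, let $\B(\theta,\theta')=\E^p\,\KL{\hat\mu^y_\theta}{\hat\mu^y_{\theta'}}$.

\begin{theorem}[Joint convexity]\label{thm:convex}
Let Assumption~\ref{ass} hold. For all $\theta=(\xi,G)$ and $\theta'=(\xi',G')$ in $\Theta$,
\begin{equation}\label{eq:breg}
\D(\theta')=\D(\theta)+\langle v(\theta),G'(\xi'-\xi)\rangle+\langle W(\theta),G'-G\rangle+\B(\theta,\theta').
\end{equation}
The functional $\D$ is convex in the natural parameters and continuously differentiable, with $\nabla_\xi\D=Gv$ and $\nabla_G\D=W$. Every critical point of $\D$ is a global minimiser.
\end{theorem}

\begin{proof}
Expanding the square gives
\[
\log\frac{d\hat\mu^y_\theta}{d\hat\mu^y_{\theta'}}(x)=\langle r,G'(\xi'-\xi)\rangle+\tfrac12\norm{r+\xi}^2_{G'-G}+c(y)
\]
for a function $c$ of $y$ alone. The left-hand side is $\lambda$-integrable by Lemma~\ref{lem:chain}, so $c\in L^1(p)$. By \eqref{eq:moment}, all terms are then $\hat\lambda_\theta$-integrable as well. The left-hand side integrates to $\D(\theta')-\D(\theta)$ under $\lambda$ and to $\B(\theta,\theta')$ under $\hat\lambda_\theta$. The two measures have the same $y$-marginal, so $c$ cancels when we subtract. This proves \eqref{eq:breg}.

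Since $G'(\xi'-\xi)=(b'-b)-(G'-G)\xi$, the two inner products in \eqref{eq:breg} are linear in $\omega'-\omega$. As $\B\ge0$, the functional $\D$ has a supporting affine function at every $\omega$, and it is therefore convex.

By \eqref{eq:local}, $t^{-1}\KL{\hat\mu^y_\omega}{\hat\mu^y_{\omega+th}}$ decreases to $0$ as $t\downarrow0$. It is $p$-integrable by \eqref{eq:breg}, so its expectation also tends to $0$. The directional derivatives of $\D$ are thus given by the linear terms of \eqref{eq:breg}. A finite convex function with linear directional derivatives on an open convex set is continuously differentiable \cite[Theorem~25.2, Corollary~25.5.1]{Rock}, and the gradient formulas follow. At a critical point, \eqref{eq:breg} reads $\D(\theta')-\D(\theta)=\B(\theta,\theta')\ge0$.
\end{proof}

Second derivatives in $G$ may be infinite, see Remark~\ref{rem:rough}. The next lemma provides all the smoothness that we need.

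\begin{lemma}[Smoothness in $\xi$]\label{lem:smooth}
Let Assumption~\ref{ass} hold. For $\xi,\xi'\in\R^m$ and $G\in\Sm$ there is a symmetric matrix $H$ with
\[
\nabla_\xi\D(\xi',G)-\nabla_\xi\D(\xi,G)=H(\xi'-\xi),\qquad 0\preceq H\preceq\max\{\Lambda(\xi,G),\Lambda(\xi',G)\}\,G .
\]
\end{lemma}

\begin{proof}
Let $\theta_t=(\xi+t(\xi'-\xi),G)$. For fixed $y$ we have $\frac{d}{dt}\E^{\hat\mu^y_{\theta_t}}r=-\Cov^{\hat\mu^y_{\theta_t}}(r)\,G(\xi'-\xi)$. Put
\[
H=\int_0^1G\,\E^p\Cov^{\hat\mu^y_{\theta_t}}(r)\,G\,dt .
\]
By \eqref{eq:moment}, the integrand lies between $0$ and $\Lambda(\theta_t)G$. Since $\Lambda$ is an increasing function of $\K$, and $\K$ is convex in $\xi$, the quantity $\Lambda(\theta_t)$ is largest at an endpoint. This bounds $H$ and justifies Fubini's theorem, which gives the identity.
\end{proof}

The infimum of $\D$ need not be attained \cite[Section~4.1]{SH}. Nevertheless, all minimising sequences of posteriors have the same limit. Write $d_H^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$ for the squared Hellinger distance.

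\begin{proposition}\label{prop:limit}
Let Assumption~\ref{ass} hold. There is a Markov kernel $\mu^y_\dagger$, unique up to $p$-null sets, such that
\[
\E^p d_H^2(\hat\mu^y_\theta,\mu^y_\dagger)\le\tfrac12\big(\D(\theta)-\inf\D\big)\qquad\text{for all }\theta\in\Theta .
\]
\end{proposition}

\begin{proof}
Let $\bar\theta$ be the midpoint of $\theta$ and $\theta'$ in natural parameters. Its posterior density is the normalised geometric mean of the other two. Consequently,
\[
\E^pd_H^2(\hat\mu^y_\theta,\hat\mu^y_{\theta'})\le-\E^p\log\int\sqrt{d\hat\mu^y_\theta\,d\hat\mu^y_{\theta'}}
=\frac{\D(\theta)+\D(\theta')}2-\D(\bar\theta)\le\frac{\D(\theta)+\D(\theta')}2-\inf\D .
\]
Along a minimising sequence, the square roots of the densities are therefore Cauchy in $L^2(\mu_0\otimes p)$. A subsequence converges in $L^2(\mu_0)$ for almost every $y$, so the square of the limit is the density of a Markov kernel. Letting $\theta'$ run through the sequence proves the bound, and the bound implies uniqueness.
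\end{proof}

\section{Explicit solution for linear approximations with Gaussian prior}\label{sec:gauss}

In this section $u=\wA(x)$ is Gaussian, with a covariance of rank $d\ge1$. This covers Gaussian priors with continuous affine surrogates. The true operator $A$ may be nonlinear.

An invertible affine map applied to both $u$ and $y$ only reparametrises the AEM posteriors. We choose it so that $u=(u_1,0)$ with $u_1\sim\N(0,I_d)$, and split all vectors and matrices into blocks of sizes $d$ and $m-d$. The noise need no longer be white, but $\Cov(y)$ and $\Gamma_*$ remain positive definite. Put $w_1=y_1-u_1$ and regress $y_1$ and $w_1$ on $y_2$:
\begin{align*}
M_y&=\Cov(y_1,y_2)\Cov(y_2)^{-1},& Y&=\Cov(y_1-M_yy_2),\\
M_w&=\Cov(w_1,y_2)\Cov(y_2)^{-1},& \Sigma&=\Cov(w_1-M_wy_2).
\end{align*}
The matrices $Y$ and $\Sigma$ are Schur complements in $\Cov(y)$ and $\Gamma_*$, hence positive definite. If $d=m$, then $Y=\Cov(y)$ and $\Sigma=\Gamma_*$. Define
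\begin{equation}\label{eq:Chat}
\widehat C=Y^{-1/2}\Big[\big(\tfrac14I+Y^{1/2}\Sigma Y^{1/2}\big)^{1/2}-\tfrac12I\Big]Y^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Let Assumption~\ref{ass} and the assumptions of this section hold.
\begin{itemize}
\item[(i)] The functional $\D$ attains its infimum if and only if $\widehat C\prec I$. A sufficient condition is $\Sigma\prec I+Y$.
\item[(ii)] If $\widehat C\prec I$, the minimisers are exactly the pairs $(\xi,G)\in\Theta$ with
\[
G_{11}=\widehat C^{-1}-I,\qquad G_{12}=M_y-\widehat C^{-1}M_w,\qquad \big(G(\xi-\xi_*)\big)_1=0 .
\]
\item[(iii)] If $d=m$, then $\D(\theta_*)-\inf\D\le\frac12\tr\big((I+\Gamma_*)^{-1}\Gamma_*\big)<m/2$. The constant $m/2$ cannot be lowered.
\end{itemize}
\end{theorem}

For $d=m$, the sufficient condition in (i) says that $\Cov(A(x),\wA(x))$ has a positive definite symmetric part.

\begin{proof}
Under $\hat\mu^y_\theta$, the vector $u_1$ is Gaussian with covariance $C=(I+G_{11})^{-1}$ and mean $\hat m=C(G(y-\xi))_1$. The density $d\hat\mu^y_\theta/d\mu_0$ depends on $x$ only through $u_1$, so it is the ratio of the densities of $\N(\hat m,C)$ and $\N(0,I)$. Hence
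\[
2\D(\theta)={\rm const}+\log\det C+\E^\lambda\norm{u_1-\hat m}^2_{C^{-1}},\qquad
u_1-\hat m=Cy_1-w_1-CG_{12}y_2+Cb_1 .
\]
The matrix $C$ ranges over $0\prec C\prec I$. The variables $b_1$ and $G_{12}$ are unconstrained, since $G_{22}$ can be taken large. Minimising over them is a least squares problem, with the unique solution given by $CG_{12}=CM_y-M_w$ and $\E^\lambda(u_1-\hat m)=0$. The latter condition is $(G(\xi-\xi_*))_1=0$.

The remaining residual is $C\tilde y-\tilde w$, where $\tilde y$ and $\tilde w$ are the centred regression residuals. The cross term in $\E^\lambda\norm{C\tilde y-\tilde w}_{C^{-1}}^2$ does not depend on $C$. Up to a constant, the partial minimum of $2\D$ is therefore
\[
f(C)=\log\det C+\tr(CY)+\tr(C^{-1}\Sigma).
\]
As a function of $C^{-1}\in\mathcal S(d)$, this is strictly convex, with gradient $\Sigma-C-CYC$. For $U=Y^{1/2}CY^{1/2}$, the gradient vanishes exactly when $U^2+U=Y^{1/2}\Sigma Y^{1/2}$, that is, when $C=\widehat C$. The admissible set of $C$ is open, so a minimiser exists if and only if $\widehat C$ belongs to it. If $\Sigma\prec I+Y$, then $(U+\frac12I)^2\prec(Y+\frac12I)^2$ at $C=\widehat C$. Strict monotonicity of the matrix square root gives $U\prec Y$, that is, $\widehat C\prec I$. This proves (i) and (ii).

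For (iii), put $Y_0=I+\Gamma_*$ and $B=\Cov(y-u,u)$. Then $Y=Y_0+B+B^\top$ and $BB^\top\preceq\Gamma_*$. The EEA uses the optimal $\xi$ and the matrix $C_*=\Gamma_*Y_0^{-1}$, which satisfies $\Gamma_*=C_*+C_*Y_0C_*$. Substituting this into $f$ and writing $H=C-C_*$, we obtain
\[
f(C)-f(C_*)=\big[\tr(C^{-1}C_*)-\log\det(C^{-1}C_*)-m\big]+\tr(C^{-1}HY_0H)+2\tr(HB).
\]
The bracket is non-negative and $C^{-1}\succeq I$. Completing the square gives
\[
f(C)-f(C_*)\ge\|Y_0^{1/2}H\|^2+2\tr(HB)\ge-\tr(Y_0^{-1}BB^\top)\ge-\tr(Y_0^{-1}\Gamma_*).
\]
For sharpness take $x\sim\N(0,I_m)$, $\wA(x)=x$, $A(x)=ax$ and $\delta=1$. For $G=gI$,
\[
f(C)-f(I)=m\Big[(1-2a)g+\frac{(a^2+1)g^2}{1+g}-\log(1+g)\Big].
\]
As $a\to\infty$, this tends to $0$ for the EEA value $g=((a-1)^2+1)^{-1}$, and to $-m$ for $g=1/a$.
\end{proof}

\section{Global optimisation of the regularised functional}\label{sec:opt}

We return to general priors and surrogates. After describing the minimisers of $\D_\alpha$, we analyse the algorithm of \cite{SH} and then a variant with a uniform rate.

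\subsection{Minimisers and quadratic growth}

Let $V=N^\perp$, with $N$ as in \eqref{eq:N}, and let $P$ be the orthogonal projection onto $V$. For $z\in N$, the quantity $\langle z,r\rangle$ is almost surely a function of $y$. This has two consequences. First, $v(\theta)\in V$. Second, $\hat\mu^y_\theta$ and $v(\theta)$ depend on $\theta$ only through
\[
\pi(\xi,G)=(PG\xi,G)\in V\times\Sm .
\]
Thus $\D_\alpha=\Phi\circ\pi$, where $\Phi(b,G)=\D_\alpha(G^{-1}b,G)$ is convex on $V\times\Sm$.

The Bregman divergence of $\Reg$ is $\B_\Reg(G,G')=\tr(G^{-1}G')-\log\det(G^{-1}G')-m$, which is positive unless $G=G'$. By \eqref{eq:breg},
\begin{equation}\label{eq:bregalpha}
\D_\alpha(\theta')=\D_\alpha(\theta)+\langle v(\theta),G'(\xi'-\xi)\rangle+\langle\nabla_G\D_\alpha(\theta),G'-G\rangle+\B(\theta,\theta')+\alpha\B_\Reg(G,G').
\end{equation}

\begin{theorem}\label{thm:min}
Let Assumption~\ref{ass} hold and $\alpha>0$.
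\begin{itemize}
\item[(i)] The function $\Phi$ has compact sublevel sets and a unique minimiser $\hat\omega=(\hat b,\widehat G)$.
\item[(ii)] The critical points of $\D_\alpha$ are exactly its global minimisers. They form the affine space $\pi^{-1}(\hat\omega)$, of dimension $\dim N$. Each of them, say $\hat\theta$, satisfies
\begin{equation}\label{eq:pyth}
\D_\alpha(\theta)-\D_\alpha(\hat\theta)=\B(\hat\theta,\theta)+\alpha\B_\Reg(\widehat G,G)\qquad\text{for all }\theta\in\Theta .
\end{equation}
\item[(iii)] For each sublevel set of $\Phi$ there is $c>0$ such that $\Phi(\omega)-\Phi(\hat\omega)\ge c\norm{\omega-\hat\omega}^2$ on that set.
\end{itemize}
\end{theorem}

\begin{proof}
The sublevel sets of $\Reg$ are compact in $\Sm$, and $\D\ge0$. A sublevel set of $\Phi$ is therefore a closed convex set on which $G$ stays in a compact subset of $\Sm$. If it were unbounded, it would contain a ray $\omega_t=(b+tz,G)$, $t\ge0$, with $z\in V\setminus\{0\}$. For almost every $y$, the variable $\langle z,r\rangle$ has a finite mean $\tau(y)$ under $\mu^y$, and
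\[
\KL{\mu^y}{\hat\mu^y_{\omega_t}}=\KL{\mu^y}{\hat\mu^y_{\omega_0}}+\log\E^{\hat\mu^y_{\omega_0}}e^{t(\tau(y)-\langle z,r\rangle)} .
\]
As $z\notin N$, the event $\{\langle z,r\rangle<\tau(y)\}$ has positive probability under $\mu^y$, and hence under $\hat\mu^y_{\omega_0}$. The right-hand side thus tends to infinity. Fatou's lemma gives $\Phi(\omega_t)\to\infty$, a contradiction. So the sublevel sets are compact, and a minimiser exists.

At a critical point, \eqref{eq:bregalpha} reduces to \eqref{eq:pyth}, so the point is a global minimiser. By \eqref{eq:pyth}, two minimisers have the same $G$ and the same posterior for almost every $y$. The latter forces the difference of their parameters $b$ to lie in $N$. This proves (i) and (ii).

Suppose that (iii) fails. Then there are points $\hat\omega+h_n$ of the sublevel set, $h_n\ne0$, such that
\[
\norm{h_n}^{-2}\big(\Phi(\hat\omega+h_n)-\Phi(\hat\omega)\big)\to0 .
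\]
By (i), $h_n\to0$. Along a subsequence, $h_n/\norm{h_n}$ converges to a unit vector $h=(z,H)$ with $z\in V$. By \eqref{eq:pyth}, \eqref{eq:local} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}\frac{\Phi(\hat\omega+h_n)-\Phi(\hat\omega)}{\norm{h_n}^2}\ge\frac12\,\E^p\Var^{\hat\mu^y_{\hat\omega}}(S_h)+\frac\alpha2\,\big\|\widehat G^{-1/2}H\widehat G^{-1/2}\big\|^2 .
\end{equation}
Both terms on the right must vanish. Hence $H=0$, and then $z\in N\cap V=\{0\}$. This contradicts $\norm{h}=1$.
\end{proof}

For every $\theta$ we have $\D(\hat\theta)\le\D(\theta)+\alpha(\Reg(G)-\min\Reg)$. As $\alpha\downarrow0$, the regularised OAE posteriors therefore converge to the kernel of Proposition~\ref{prop:limit}.

\subsection{Linear convergence of proximal alternating minimisation}

\begin{definition}[{\cite[Definition~4.4]{SH}}]\label{def:pam}
Fix $0<\zeta_-\le\zeta_+<\infty$ and numbers $\zeta^1_k,\zeta^2_k\in[\zeta_-,\zeta_+]$. Given $\theta_0\in\Theta$, define $\theta_k=(\xi_k,G_k)$ for $k\ge1$ by
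\begin{align*}
\xi_k&=\argmin_{\xi\in\R^m}\Big[\D_\alpha(\xi,G_{k-1})+\frac1{\zeta_k^1}\norm{\xi-\xi_{k-1}}^2\Big],\\
G_k&=\argmin_{G\in\Sm}\Big[\D_\alpha(\xi_k,G)+\frac1{\zeta_k^2}\norm{G-G_{k-1}}^2\Big].
\end{align*}
\end{definition}

For $\alpha>0$ both subproblems are strongly convex and have compact sublevel sets, so the iterates are well defined.

\begin{theorem}[Global linear convergence]\label{thm:pam}
Let Assumption~\ref{ass} hold and $\alpha>0$. For every $\theta_0\in\Theta$ there are a global minimiser $\theta_\infty$ of $\D_\alpha$ and constants $C<\infty$ and $q\in(0,1)$ such that the iterates of Definition~\ref{def:pam} satisfy
\[
\norm{\theta_k-\theta_\infty}\le Cq^k,\qquad
\E^p\,\KL{\hat\mu^y_{\theta_\infty}}{\hat\mu^y_{\theta_k}}\le\D_\alpha(\theta_k)-\min\D_\alpha\le Cq^{2k}
\]
for all $k$. The limiting precision and the limiting posterior do not depend on $\theta_0$ or on the proximal parameters. If $N=\{0\}$, neither does $\theta_\infty$.
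\end{theorem}

When $N\ne\{0\}$, the objective is constant in $\xi$ along $G^{-1}N$. This subspace moves with $G$, so the iterates can drift along it, and we cannot simply factor it out. We first prove a \L{}ojasiewicz inequality whose constant grows linearly in $\norm{\xi_k}$. This growth turns out to be slow enough to bound the drift.

\begin{proof}
Put
\[
E_k=\D_\alpha(\theta_k)-\min\D_\alpha,\qquad s_k=\norm{\theta_k-\theta_{k-1}},\qquad a_k=1+\norm{\xi_k}.
\]
Below, $k\ge1$ and $C$ denotes constants independent of $k$. Comparing each minimiser with the previous iterate gives
\begin{equation}\label{eq:decrease}
s_k^2\le\zeta_+(E_{k-1}-E_k).
\end{equation}
It also shows that $\pi(\xi_k,G_k)$ and $\pi(\xi_{k+1},G_k)$ lie in the compact set $\{\Phi\le\D_\alpha(\theta_0)\}$. In particular, $G_k$ and $G_k^{-1}$ are bounded.

\textbf{Gradient bound.} The optimality conditions of the two subproblems give
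\[
\norm{\nabla_G\D_\alpha(\theta_k)}\le Cs_k,\qquad \norm{v(\xi_{k+1},G_k)}\le Cs_{k+1}.
\]
For $j\in\{k,k+1\}$, replacing $\xi_j$ by $\tilde\xi_j=G_k^{-1}PG_k\xi_j$ does not change $v(\xi_j,G_k)$. The points $(\tilde\xi_j,G_k)$ lie in a fixed compact subset of $\Theta$, on which $\Lambda$ is bounded. Moreover, $\|\tilde\xi_{k+1}-\tilde\xi_k\|\le Cs_{k+1}$. Lemma~\ref{lem:smooth} therefore yields $\norm{v(\theta_k)}\le Cs_{k+1}$.

\textbf{A weighted \L{}ojasiewicz inequality.} Fix a minimiser $(\hat\xi,\widehat G)$. By \eqref{eq:bregalpha} and $v(\theta_k)\in V$,
\[
E_k\le\langle v(\theta_k),P\widehat G(\xi_k-\hat\xi)\rangle+\langle\nabla_G\D_\alpha(\theta_k),G_k-\widehat G\rangle .
\]
We have $P\widehat G(\xi_k-\hat\xi)=(PG_k\xi_k-\hat b)+P(\widehat G-G_k)\xi_k$. By Theorem~\ref{thm:min}(iii), this vector has norm at most $Ca_k\sqrt{E_k}$, and $\|G_k-\widehat G\|\le C\sqrt{E_k}$. Consequently,
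\[
\sqrt{E_k}\le Ca_k(s_k+s_{k+1}).
\]
Let $d_k=E_{k-1}-E_{k+1}$. With \eqref{eq:decrease} we get $E_{k+1}\le E_k\le Ca_k^2d_k$. Since $a_k\ge1$, there is a constant $C_1>1$ with
\begin{equation}\label{eq:loj}
E_{k-1}=E_{k+1}+d_k\le C_1^2a_k^2\,d_k .
\end{equation}

\textbf{Boundedness.} If $d_k>0$, then \eqref{eq:loj} gives
\[
\sqrt{d_k}=\frac{d_k}{\sqrt{d_k}}\le C_1a_k\frac{E_{k-1}-E_{k+1}}{\sqrt{E_{k-1}}}\le2C_1a_k\big(\sqrt{E_{k-1}}-\sqrt{E_{k+1}}\big).
\]
The resulting bound is trivial if $d_k=0$. Since $s_{k+1}\le\sqrt{\zeta_+d_k}$, we obtain
\[
a_{k+1}\le a_k+s_{k+1}\le a_k\exp\Big(C\big(\sqrt{E_{k-1}}-\sqrt{E_{k+1}}\big)\Big).
\]
The exponents telescope, so $\bar a:=\sup_{k\ge1}a_k\le a_1\exp(2C\sqrt{E_0})<\infty$.

\textbf{Rate.} Inequality \eqref{eq:loj} now gives $E_{k+1}\le q^4E_{k-1}$ with $q^4=1-(C_1\bar a)^{-2}$. Hence $E_k\le Cq^{2k}$, and $s_k\le Cq^k$ by \eqref{eq:decrease}. The iterates thus converge at the stated rate. Their limit lies in $\Theta$ because $G_k^{-1}$ is bounded, and it is a global minimiser by continuity. The remaining claims follow from Theorem~\ref{thm:min}(ii).
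\end{proof}

\begin{remark}[The gradient need not be Lipschitz]\label{rem:rough}
Let $m=2$ and $t_n=4^n$. Give $x=(n,\sigma,i)\in\mathbb N\times\{\pm1\}^2\times\{1,2\}$ a probability proportional to $t_n^{-3}$. Let $\wA(x)=t_n\sigma$, and let $A(x)$ be the projection of $\wA(x)$ onto the $i$th axis. Then Assumption~\ref{ass} holds and $N=\{0\}$. By uniqueness and the symmetries of the square, the minimiser of $\D_\alpha$ has the form $(0,gI)$.

The rectangle $|y_1-t_n|\le1$, $|y_2|\le1/t_n$ has $p$-probability at least $ct_n^{-4}$. For $y$ in it, the two atoms $t_{n-1}(1,\pm1)$ of $\wA(x)$ have squared distances $\frac58t_n^2+O(t_n)$ from $y$, and these differ by at most $1$. All other atoms have squared distance at least $\frac78t_n^2-O(t_n)$. For large $n$, both atoms thus have posterior probability bounded away from zero, and the posterior variance of $r_1r_2$ is at least $ct_n^4$. Summing over $n$ shows that the right-hand side of \eqref{eq:fatou} is infinite when $z=0$ and $H$ is off-diagonal. Hence $\nabla\D_\alpha$ is not Lipschitz near the minimiser, and the hypotheses of \cite{ABRS} fail.
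\end{remark}

\subsection{An iteration bound that is uniform over all problems}

The rate in Theorem~\ref{thm:pam} cannot be uniform. Take $m=1$, $x\sim\N(0,1)$, $A(x)=\wA(x)=\eta x$ and $\delta=1$. The minimiser is $(0,1)$, and $\partial_\xi\D=G^2\eta^2\xi/(1+G\eta^2)$. Since $\D\le\K$ and $\K$ does not depend on $\eta$, the $G_k$ are bounded uniformly in $\eta$. Hence $\xi_k=\xi_{k-1}/(1+O(\eta^2))$ as $\eta\to0$.

To obtain a uniform rate, we drop the proximal terms and add a small multiple of the EEA criterion. This regularises $\xi$, which \cite[Remark~4.14]{SH} avoids because the Morse property may be lost. The penalty \eqref{eq:K}, however, is convex in the natural parameters.

\begin{definition}\label{def:am}
Let $\alpha\in[0,1]$, $\beta\in(0,1]$ and $F=\D_\alpha+\beta\Delta$. Set $\xi_0=\xi_*$ and, for $k\ge0$,
\[
G_k=\argmin_{G\in\Sm}F(\xi_k,G),\qquad \xi_{k+1}=\argmin_{\xi\in\R^m}F(\xi,G_k).
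\]
\end{definition}

The function $F$ has compact sublevel sets, because $\Delta$ does, and it is strictly convex in each block. So $\min F$ exists and the iterates $\theta_k=(\xi_k,G_k)$ are well defined.

\begin{theorem}[Uniform iteration bound]\label{thm:uniform}
Let Assumption~\ref{ass} hold and put
\[
\kappa=\min\big\{2m\big(8+\log(1/\beta)\big),\ 1+3\K_*\big\},\qquad
\varepsilon_k=\frac\beta2\exp\Big(\frac{2\kappa}\beta-\frac{\beta^2k}{42\,\kappa}\Big).
\]
The iterates of Definition~\ref{def:am} satisfy $F(\theta_k)-\min F\le\varepsilon_k$ and $\D_\alpha(\theta_k)\le\D_\alpha(\theta_*)$. In particular,
\begin{equation}\label{eq:oracle}
\D_\alpha(\theta_k)\le\D_\alpha(\theta)+\beta\Delta(\theta)+\varepsilon_k\qquad\text{for every }\theta\in\Theta .
\end{equation}
\end{theorem}

The first expression for $\kappa$ depends only on $m$ and $\beta$. The second does not involve $m$ explicitly, and it is the smaller one when the model error exceeds the noise in only a few directions. The case $\alpha=0$ is included, so \eqref{eq:oracle} also applies to the unregularised OAE problem.

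\begin{proof}
Put $E_k=F(\theta_k)-\min F$. All iterates lie in $\mathcal L=\{F\le F(\theta_*)\}$. Since $\Delta(\theta_*)=0$, this gives $\D_\alpha(\theta_k)\le\D_\alpha(\theta_*)$.

\textbf{The sublevel set.} We claim that
\begin{equation}\label{eq:sublinear}
\D_\alpha(\theta_*)-\D_\alpha(\theta)\le\kappa+\tfrac\beta2\Delta(\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
From $\delta^2G_*\preceq I$, the arithmetic--geometric mean inequality and \eqref{eq:T},
\[
\Reg(G_*)-\Reg(G)\le m+\log\det(G\Gamma_*)\le m+m\log(T/m)\le m\big(6+\log(1+\Delta/m)\big).
\]
Together with \eqref{eq:gain}, this bounds the left-hand side of \eqref{eq:sublinear} by $2m(6+\log(1+\Delta/m))$. The inequality $\log(1+s)\le\beta s/4+\log(4/\beta)$ then gives the claim for the first expression for $\kappa$. For the second, use $\D\ge0$, $\D(\theta_*)\le\K_*$ and
\[
\Reg(G_*)-\min\Reg=\tr(\delta^2G_*)-m+2\K_*\le2\K_* .
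\]

By \eqref{eq:sublinear}, $F(\theta)-F(\theta_*)\ge\frac\beta2\Delta(\theta)-\kappa$. Hence $E_0\le\kappa$, and $\Delta\le2\kappa/\beta$ on $\mathcal L$. It follows that
\begin{equation}\label{eq:ell}
\Lambda+\beta\le\ell:=42\,\kappa/\beta\qquad\text{on }\mathcal L .
\end{equation}
Indeed, if $\kappa$ equals the first expression, then $m\le\kappa/16$ and $\Lambda+\beta\le21m+40\kappa/\beta$. Otherwise $\Lambda+\beta\le3+4\K_*+8\kappa/\beta\le11\kappa/\beta$.

\textbf{A lower bound for the gradient.} Write $(\xi,G)=\theta_k$ and
\[
g=G^{-1}\nabla_\xi F(\theta_k)=v(\theta_k)+\beta(\xi-\xi_*).
\]
Expanding \eqref{eq:K} gives
\[
\Delta(\theta')=\Delta(\theta_k)+\langle\xi-\xi_*,G'(\xi'-\xi)\rangle+\langle\nabla_G\Delta(\theta_k),G'-G\rangle+\tfrac12\norm{\xi'-\xi}_{G'}^2+\tfrac12\B_\Reg(G,G').
\]
Add $\beta$ times this identity to \eqref{eq:bregalpha}, and use $\nabla_GF(\theta_k)=0$. With $U=G^{-1}-\beta^{-2}g\otimes g$, we get
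\begin{align*}
F(\theta')-F(\theta_k)&\ge\langle g,G'(\xi'-\xi)\rangle+\tfrac\beta2\norm{\xi'-\xi}_{G'}^2+\tfrac\beta2\B_\Reg(G,G')\\
&\ge-\tfrac1{2\beta}\norm{g}_{G'}^2+\tfrac\beta2\B_\Reg(G,G')
=\tfrac\beta2\big(\tr(UG')-\log\det(G^{-1}G')-m\big).
\end{align*}
If $\norm{g}_G<\beta$, then $U\succ0$. The last expression is then smallest at $G'=U^{-1}$, where it equals $\frac\beta2\log(1-\beta^{-2}\norm{g}_G^2)$. Taking for $\theta'$ a minimiser of $F$, we conclude that
\begin{equation}\label{eq:PL}
\norm{g}_G^2\ge\beta^2\big(1-e^{-2E_k/\beta}\big).
\end{equation}
This inequality is trivial if $\norm{g}_G\ge\beta$.

\textbf{Descent.} Suppose that $E_k>0$, so that $g\ne0$. The function $\psi(t)=F(\xi-tg,G)$ is convex and coercive, with $\psi'(0)=-\norm{g}_G^2$. Let $t_*>0$ be its minimiser. For $t\in[0,t_*]$ the point $(\xi-tg,G)$ lies in $\mathcal L$, so Lemma~\ref{lem:smooth} and \eqref{eq:ell} give $\psi'(t)\le(\ell t-1)\norm{g}_G^2$. Therefore $t_*\ge1/\ell$ and
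\[
F(\theta_{k+1})\le\psi(1/\ell)\le F(\theta_k)-\frac1{2\ell}\norm{g}_G^2 .
\]
With $z_k=2E_k/\beta$, inequality \eqref{eq:PL} yields $z_{k+1}\le z_k-(\beta/\ell)(1-e^{-z_k})$. The function $\varphi(z)=\log(e^z-1)$ is concave, with $\varphi'(z)=(1-e^{-z})^{-1}$. Hence $\varphi(z_{k+1})\le\varphi(z_k)-\beta/\ell$ as long as $z_{k+1}>0$. Thus
\[
z_k\le e^{z_k}-1\le\exp(z_0-k\beta/\ell).
\]
Since $z_0\le2\kappa/\beta$, this gives $E_k\le\varepsilon_k$. Finally, \eqref{eq:oracle} follows from $\D_\alpha(\theta_k)\le F(\theta_k)\le F(\theta)+E_k$.
\end{proof}

\section{Consistency of empirical approximations}\label{sec:emp}

Let $(x_j,y_j)\sim\lambda$ and $x_{i,j}\sim\mu_0$ be independent samples, where $j\le M$ and $i\le L=L(M)$. The double-loop objective of \cite{SH} is
\[
\widehat{\mathcal J}^{M,L}_\alpha(\theta)=\alpha\Reg(G)+\frac1M\sum_{j=1}^M\Big[\tfrac12\|\wA(x_j)-y_j+\xi\|_G^2+\log\hat Z_{j,L}(\theta)\Big],
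\]
where
\[
\hat Z_{j,L}(\theta)=\frac1L\sum_{i=1}^L\exp\Big(-\tfrac12\|\wA(x_{i,j})-y_j+\xi\|_G^2\Big).
\]
The single-loop objective corresponds to $L=\infty$, with $\hat Z_{j,\infty}(\theta)=\hat Z(y_j;\theta)$. In \cite[Theorem~5.9]{SH} the double-loop objective is minimised over a compact set, and \cite[Remark~5.10]{SH} explains the difficulty of removing that restriction. Convexity removes it by a standard argument.

\begin{theorem}\label{thm:emp}
Let $A,\wA\in L^2(\mu_0)$, $\alpha>0$ and $L(M)\to\infty$, the value $L=\infty$ being allowed. Fix $\varepsilon>0$. With probability tending to one as $M\to\infty$, the functional $\widehat{\mathcal J}^{M,L}_\alpha$ attains its minimum over $\Theta$, and each of its critical points $\theta$ is a global minimiser with $\norm{\pi(\theta)-\hat\omega}<\varepsilon$. If $N=\{0\}$, the empirical minimisers converge in probability to the unique minimiser of $\D_\alpha$.
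\end{theorem}

\begin{proof}
With $r_j=\wA(x_j)-y_j$ and $r_{i,j}=\wA(x_{i,j})-y_j$, the $j$th summand equals
\[
\log\frac1L\sum_{i=1}^L\exp\Big(\langle b,r_j-r_{i,j}\rangle+\tfrac12\norm{r_j}_G^2-\tfrac12\norm{r_{i,j}}_G^2\Big),
\]
with a $\mu_0$-integral in place of the average if $L=\infty$. This is convex in $(b,G)$, so critical points are global minimisers. Almost surely $r_j-r_{i,j}\in V$. Hence $\widehat{\mathcal J}^{M,L}_\alpha=\Phi_M\circ\pi$ for a random convex function $\Phi_M$ on $V\times\Sm$.

Fix $\theta$. As $L\to\infty$, we have $\log\hat Z_{1,L}(\theta)\to\log\hat Z(y_1;\theta)$ almost surely. By Jensen's inequality,
\[
0\le-\log\hat Z_{1,L}(\theta)\le\frac1{2L}\sum_{i=1}^L\norm{r_{i,1}+\xi}_G^2 .
\]
The right-hand sides are averages of identically distributed integrable variables, so they are uniformly integrable. The convergence therefore holds in $L^1$. Thus replacing every $\hat Z_{j,L}(\theta)$ by $\hat Z(y_j;\theta)$ changes the objective by a term that tends to zero in $L^1$. By the law of large numbers,
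\[
\widehat{\mathcal J}^{M,L}_\alpha(\theta)\longrightarrow\alpha\Reg(G)-\E^\lambda\log\frac{d\hat\mu^y_\theta}{d\mu_0}=\D_\alpha(\theta)-c
\]
in probability. Here $c=\E^p\,\KL{\mu^y}{\mu_0}$ is finite, because the expectation in the display and $\D(\theta)$ are finite.

We now use the convexity lemma \cite{Pollard}: if random convex functions on an open convex subset of a Euclidean space converge pointwise in probability to a finite function, then they converge in probability uniformly on compact subsets. Decrease $\varepsilon$ so that the closed $\varepsilon$-ball about $\hat\omega$ lies in $V\times\Sm$. By Theorem~\ref{thm:min}, the minimum of $\Phi$ on its boundary exceeds $\Phi(\hat\omega)$. The same then holds for $\Phi_M$ with probability tending to one. On that event, convexity gives $\Phi_M>\Phi_M(\hat\omega)$ everywhere outside the open ball. The minimum is therefore attained, and only inside the ball. If $N=\{0\}$, then $\pi$ is a homeomorphism, which gives the last claim.
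\end{proof}

\section{Conclusions}\label{sec:concl}

Whenever the enhanced error approach is defined, the regularised OAE problem has a unique optimal posterior, and proximal alternating minimisation finds it at a linear rate from any starting point. With a small multiple of the likelihood divergence added, the number of iterations can be bounded independently of the prior, the operators, the discretisation and the noise level. In the Gaussian linear case the unregularised problem is solved by the formula \eqref{eq:Chat}.

Our rates count exact block minimisations of the population objective. They do not include the cost of the posterior expectations within each step, and bounds for inexact or sampled steps are a natural next question. We also do not know whether the dependence on $m$ and $\beta$ in Theorem~\ref{thm:uniform} is optimal.

\end{document}
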